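# A Ball of Linear Complementarity Problems with Superpolynomial Error Bound Constants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Mangasarian, Ren and Solodov proved that the natural residual and the square root of the implicit Lagrangian are global error bounds for every solvable linear complementarity problem (LCP) with a nondegenerate matrix. Since such matrices are dense, one may hope that a well chosen small perturbation of the data always yields a constant that is polynomial in the dimension. We show that this is false. For all large $n$ there is a ball of $n\times n$ matrices, whose radius in the spectral norm does not depend on $n$, with the following property. For every matrix in the ball and every right-hand side in $[1,2]^n$, the best global constant for the natural residual is at least $\exp(c\ln^3n/(\ln\ln n)^2)$, where $c>0$ is absolute. Yet all these problems are solvable, all their principal submatrices have singular values in $[19/20,21/20]$, and the local error bound holds with constant $20/19$.

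**KEY WORDS.** Error bound, linear complementarity problem, nondegenerate matrix, perturbation, lower bound.

## 1 Introduction

Given an $n\times n$ matrix $Q$ and a vector $q\in\Re^n$, let $F(x)=Qx+q$ and let $P$ be the solution set of the linear complementarity problem (LCP)

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

Two standard measures of the violation of (1.1) are the natural residual $r(x)=\|\min\{x,F(x)\}\|$ and the implicit Lagrangian [MaS93]

$$M(x,\alpha)=2\alpha\langle x,F(x)\rangle+\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2,$$

where $\alpha>1$. Luo, Mangasarian, Ren and Solodov [LMRS94] showed that $M(x,\alpha)$ lies between $2(\alpha-1)r^2(x)$ and $2\alpha(\alpha-1)r^2(x)$. They also showed that

$$\tau(Q,q):=\sup_{x\notin P}\frac{dist(x,P)}{r(x)}\tag{1.2}$$

is finite if $P$ is nonempty and $Q$ is nondegenerate, that is, has no vanishing principal minor.

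Nondegeneracy can always be achieved by an arbitrarily small change in $Q$. This suggests a quantitative version of the theorem. If the data may be changed by $\varepsilon$, in whatever way is most favorable, can $\tau$ be made polynomial in $n$, $\|Q\|$ and $1/\varepsilon$? For monotone problems it can, since adding $\varepsilon$ times the identity to $Q$ gives $\tau\le(1+\|Q\|+\varepsilon)/\varepsilon$ [Pan87].

We prove that in general it cannot, even for fixed $\varepsilon$. For every $\beta\in(0,10^{-4}]$ and all large $n$, there is a matrix $Q_0$ within $4\beta$ of minus the identity such that

$$\tau(Q,q)\ \ge\ \exp\left(\frac{c\,\ln^3n}{(\ln\ln n)^2}\right)\qquad\text{whenever }\ \|Q-Q_0\|\le\beta^2,\quad q\in[1,2]^n.\tag{1.3}$$

Here $c>0$ is an absolute constant. Each of these problems has a nonnegative, exactly complementary point whose residual is superpolynomially small and whose distance from $P$ is at least $2/5$. No principal submatrix is ill conditioned.

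Most work on (1.2) concerns finiteness and upper bounds. The local bound is due to Robinson [Rob81] and Luo and Tseng [LuT92]. The global bound was extended to $R_0$-matrices by Mangasarian and Ren [MaR94] and analyzed through recession functions by Gowda [Gow96]. For P-matrices the constant can be taken independent of $q$, and it is estimated in [MaP90], [ChX06] and [DuG21]. Small perturbations are known to cure ill conditioning in linear programming [DST11] and in diagonalization [BKMS21]. The nearest question in the negative direction is the conjecture of Balan and Wang [BaW15] that every $(2d-1)\times d$ matrix with bounded rows has an exponentially ill conditioned $d\times d$ submatrix; see [Shm26] for the Gaussian case. That question concerns singular values, which play no role in (1.3). We know of no earlier superpolynomial lower bound on $\tau$ that holds throughout a ball of constant, or even inverse polynomial, radius.

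Isolated examples with a large constant are easy to obtain by placing a subset sum problem with geometrically decreasing weights in one row of $Q$. Rounding the data to a grid of inverse polynomial mesh destroys them. Our proof shows that, whatever perturbation of $Q_0$ is made, such a row reappears to very high accuracy after suitable principal pivots.

Section 2 collects the pivoting formulas. Section 3 constructs an array that corrects its own errors under pivoting, and shows that an approximate copy of it forces a large constant. Section 4 finds such a copy in every matrix of a ball. Section 5 proves (1.3). Section 6 compares it with upper bounds, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $I$ for the identity, and $[n]$ for $\{1,\dots,n\}$. The submatrix of $A$ with rows in $S$ and columns in $T$ is $A_{ST}$, and a dot stands for all rows or all columns. The diagonal matrix with ones on $S$ and zeros elsewhere is $D_S$.

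## 2 Some Basic Properties of Complementary Points

Throughout Sections 2–5 we have

$$Q=B-I,\qquad\|B\|\le1/20,\qquad q\in[1,2]^n.\tag{2.1}$$

Thus $0\in P$, and every principal submatrix of $Q$ has its singular values in $[19/20,21/20]$. For $S\subseteq[n]$ put

$$G^S=(I-BD_S)^{-1}B,\qquad z^S=(I-BD_S)^{-1}q,\qquad x^S=D_Sz^S.$$

Then $z^S=q+Bx^S$ and $F(x^S)=(I-D_S)z^S$. The point $x^S$ is the unique point that vanishes off $S$ and satisfies $F_i=0$ for $i\in S$. It belongs to $P$ if and only if $z^S\ge0$. Since $x^S=D_Sq+D_SBx^S$, we have $\|x^S\|\le3\sqrt{|S|}$.

The first lemma is the usual calculus of principal pivots [CPS92] in this notation.

**Lemma 2.1.** We have $\|G^S\|\le\frac{20}{19}\|B\|\le\frac1{19}$ and

$$G^S-B=BD_SG^S=G^SD_SB.\tag{2.2}$$

If $T\cap S=\emptyset$, then

$$z^{S\cup T}=z^S+G^SD_Tz^{S\cup T}.\tag{2.3}$$

If $k\notin S$ and $\rho=1/(1-G^S_{kk})$, then $19/20\le\rho\le19/18$ and

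$$G^{S\cup\{k\}}_{ij}=G^S_{ij}+\rho\,G^S_{ik}G^S_{kj},\qquad z^{S\cup\{k\}}_i=z^S_i+\rho\,G^S_{ik}z^S_k.\tag{2.4}$$

**Proof.** The norm bound and (2.2) follow from the Neumann series. The factorization $I-BD_{S\cup T}=(I-BD_S)(I-G^SD_T)$ gives (2.3). For $T=\{k\}$ the second factor has inverse $I+\rho G^SD_{\{k\}}$, which gives (2.4). **Q.E.D.**

We call the passage from $S$ to $S\cup\{k\}$ a *pivot on $k$*. During a sequence of pivots, $G$ and $z$ denote the current matrix and vector.

**Lemma 2.2.** For every $x$ there is a set $S$ with $\|x-x^S\|\le\frac{20}{19}r(x)$ and $r(x^S)\le4r(x)$. Consequently $dist(x,P)\le\frac{20}{19}r(x)$ whenever $r(x)$ is below some positive number depending on $(Q,q)$.

**Proof.** Let $S=\{i\mid F_i(x)<x_i\}$. Then

$$\min\{x,F(x)\}=D_SF(x)+(I-D_S)x=(I-2D_S+D_SB)(x-x^S).$$

Since $I-2D_S$ is orthogonal, the first inequality follows. The second holds because $r$ is Lipschitz with constant $(1+\|Q\|^2)^{1/2}\le2$. There are finitely many points $x^S$, so a small enough value of $r(x^S)$ forces $x^S\in P$. **Q.E.D.**

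**Lemma 2.3.** Suppose that $o\notin S$, that $z^S_o<0$, and that $z^S_j\ge1/2$ for all $j\ne o$. Then $x^S\ge0$, $r(x^S)=|z^S_o|$ and $dist(x^S,P)\ge2/5$.

**Proof.** The first two claims are immediate. Let $x'\in P$ have support $S'$, so that $x'=x^{S'}$ and $z^{S'}\ge0$. Clearly $S'\ne S$. Also $S'\ne S\cup\{o\}$, because $z_o^{S\cup\{o\}}=\rho z^S_o<0$ by (2.4). Hence some $j\ne o$ lies in exactly one of $S$ and $S'$.

If $j\in S$, then $x^S_j-x'_j\ge1/2$. If $j\in S'$, then $F_j(x^S)-F_j(x')\ge1/2$, so $\|x^S-x'\|\ge1/(2\|Q\|)\ge2/5$. **Q.E.D.**

We shall use the following descent estimate twice.

**Lemma 2.4.** Let $p,b>0$, and start from a vector $e=e_0$. As long as $\|e\|>b^2/p$, replace $e$ by $e+v$, where $\|v\|\le b$ and $\langle v,-e/\|e\|\rangle\ge p$. Then at most $2\|e_0\|/p$ steps are made.

**Proof.** At each step $\|e\|>b^2/p\ge p$ and

$$\|e+v\|^2\le\|e\|^2-2p\|e\|+b^2\le(\|e\|-p/2)^2.$$

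So the norm decreases by at least $p/2$. **Q.E.D.**

## 3 An Array That Forces a Large Constant

Let $g$ be a sufficiently large integer, and put

$$\omega=2^{-g},\qquad m=2^{g/16},\qquad K=\left\lfloor\frac{g}{144\log_2g}\right\rfloor,\qquad R=g^3,\qquad\eta=\omega^{K^2/30}.\tag{3.1}$$

We construct a set $J$ of at most $m$ labels and an array $W=(W_{ij})$, indexed by the ordered pairs of distinct labels. Pivots will turn an error of $\omega^4$ in the whole array into an error of $\eta^2$ in a small part of it.

By (2.4), a pivot on $k$ changes $G_{ij}$ by about $G_{ik}G_{kj}$. Two accurately known small entries therefore permit a much finer correction of a third. Trading many coarse quantities for fewer fine ones is also the principle of the differencing method of Karmarkar and Karp [KaK82]. Here both factors are refined, which leads to the Stern–Brocot recursion for coprime pairs [GKP94].

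For positive integers $u,s$, let $\nu(u,s)$ be the number of coprime integer pairs $(a,b)$ with $a\ge0$, $b\ge1$ and $au+bs\le K$. Put $\ell(u,s)=2+\nu(u,s)$.

**Lemma 3.1.** The function $\ell(u,s)$ is nonincreasing in $s$, is at most $K^2+2$, and equals $2$ for $s>K$. Moreover, $\nu(1,2)\ge K^2/30$ and

$$\ell(u,u+s)+\ell(s,u+s)\ \ge\ \ell(u,s)+1.\tag{3.2}$$

**Proof.** The first sentence is clear. With $h=\lfloor K/3\rfloor$, every coprime pair in $\{1,\dots,h\}^2$ is counted by $\nu(1,2)$. There are at least $h^2(1-\sum_{d\ge2}d^{-2})\ge h^2/3\ge K^2/30$ such pairs.

Now let $(a,b)\ne(0,1)$ be counted by $\nu(u,s)$. If $a\ge b$, then $(a-b,b)$ is counted by $\nu(u,u+s)$. If $b>a\ge1$, then $(b-a,a)$ is counted by $\nu(s,u+s)$. Both maps are injective. Hence $\nu(u,s)\le1+\nu(u,u+s)+\nu(s,u+s)$, which is (3.2). **Q.E.D.**

For $2\le s\le K$ and $0\le t\le R$, define the scales

$$w_u(s,t)=\omega^{(1-t/R)\,\ell(u,s+1)+(t/R)\,\ell(u,s)}.$$

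Thus $w_u(K,0)=\omega^2$, and $w_u(s,0)=w_u(s+1,R)$ for $s<K$. Since $2^{gK^2/R}\le1.1$, we also have

$$\omega^{\ell(u,s)}\le w_u(s,t)\le\omega^{\ell(u,s+1)}\le\omega^2,\qquad w_u(s,t-1)\le1.1\,w_u(s,t).\tag{3.3}$$

The set $J$ is the disjoint union of layers $L_1,\dots,L_K$, defined as follows.

*The first layer.* Let $y_h=0.9^h\omega$, and let $H$ be the least integer with $3y_H\le\eta$. Then $1\le H\le g^3$. The layer $L_1$ consists of a distinguished label $o$ and the labels $(h,\sigma)$ with $0\le h<H$ and $\sigma=\pm1$. We set

$$W_{o,(h,\sigma)}=\sigma y_h.$$

*The layer $L_s$, for $2\le s\le K$.* Call a pair $(i,j)$ of distinct labels *active at level $s$* if $i\in L_u$ and $j\in L_v$ with $u+v\le s$. For each such pair, each $t\in\{1,\dots,R\}$ and each $\sigma=\pm1$, the layer $L_s$ contains a label $k=(s,t,i,j,\sigma)$. We set

$$W_{ik}=\sigma w_u(s,t),\qquad W_{kj}=w_v(s,t).$$

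All other entries of $W$ are zero.

We have $|L_1|\le g^4$ and

$$|L_s|\le2R\sum_{u+v\le s}|L_u||L_v|\le g^5\max_{u+v\le s}|L_u||L_v|.$$

By induction, $|L_s|\le g^{9s-5}$. The squares of the entries within $L_1$ sum to at most $11\omega^2$, and all other entries have modulus at most $\omega^2$. Regarding $W$ as a vector, we obtain

$$|J|\le g^{9K}\le m,\qquad\|W\|\le4\omega.\tag{3.4}$$

In the next two results, $J$ is identified with a subset of $[n]$.

**Lemma 3.2.** Suppose that $S\cap J=\emptyset$ and that $|G^S_{ij}-W_{ij}|\le\omega^4$ for all distinct $i,j\in J$. Then there is a set $T\subseteq J\setminus L_1$ such that $|G^{S\cup T}_{ij}-W_{ij}|\le\eta^2$ for all distinct $i,j\in L_1$.

**Proof.** Write $e_{ij}=G_{ij}-W_{ij}$. We proceed through the levels $s=K,K-1,\dots,2$, and within each level through the rounds $t=1,\dots,R$. In round $(s,t)$ we make one pivot for every pair $(i,j)$ active at level $s$. The pivot is on $(s,t,i,j,\sigma)$, where $\sigma=-1$ if $e_{ij}\ge0$ at the start of the round and $\sigma=1$ otherwise. There are at most $m$ pivots in total, and $6m\omega\le1/4$.

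Put $d_{uv}=\omega^{\ell(u,u+v)+\ell(v,u+v)}$. We prove two statements by induction along the sequence of pivots. They concern distinct labels $i\in L_u$ and $j\in L_v$, with $u,v\le s$, neither of which has been pivoted on.

(A) If $u+v\le s$, then $|e_{ij}|\le\frac32w_u(s,t)w_v(s,t)$ at the end of round $(s,t)$.

(B) If $u+v>s$, then $|e_{ij}|\le2d_{uv}$ throughout level $s$.

*The effect of one pivot.* Suppose that (B) holds just before a pivot on $k\in L_s$ in round $(s,t)$. Abbreviate $w_u=w_u(s,t)$, and let $i,j\ne k$ be as above. By (B), (3.2) and (3.3),

$$|e_{ik}|\le2d_{us}\le2\omega^{\ell(u,s)+1}\le2\omega w_u.$$

In the same way $|e_{kj}|\le2\omega w_v$. Also $|W_{ik}|\le w_u$ and $|W_{kj}|\le w_v$. By (2.4), the pivot changes $e_{ij}$ by

$$\rho\,W_{ik}W_{kj}+\zeta,\qquad\text{where }\ |\zeta|\le6\omega\,w_uw_v.\tag{3.5}$$

The product $W_{ik}W_{kj}$ equals $\sigma w_uw_v$ if $k=(s,t,i,j,\sigma)$. It is zero if $k$ belongs to a different pair.

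*Proof of (A).* At the start of the round,

$$|e_{ij}|\le\tfrac32w_u(s,t-1)w_v(s,t-1)\le2w_uw_v.$$

The first inequality is (A) for the preceding round, or the hypothesis if there is no preceding round. The pivot belonging to $(i,j)$ contributes a term of size $\rho w_uw_v$ directed against this error. After all the pivots of the round, (3.5) gives

$$|e_{ij}|\le\left(\max\{\rho,2-\rho\}+6m\omega\right)w_uw_v\le\tfrac32w_uw_v.$$

*Proof of (B).* If $u+v\le K$, then (A) gives $|e_{ij}|\le\frac32d_{uv}$ at the end of level $u+v$. If $u+v>K$, then initially $|e_{ij}|\le\omega^4=d_{uv}$. Every subsequent pivot up to the present was made in a round $(s',t')$ with $s\le s'<u+v$, and so belongs to a different pair. By (3.3) and the monotonicity of $\ell$, we have $w_u(s',t')w_v(s',t')\le d_{uv}$. Hence (3.5) bounds the total subsequent change by $6m\omega d_{uv}\le d_{uv}/4$. This proves (B).

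Finally, (A) for round $(2,R)$ bounds the errors within $L_1$ by $\frac32\omega^{2\ell(1,2)}$. By Lemma 3.1 this is at most $\omega^{K^2/15}=\eta^2$. **Q.E.D.**

**Theorem 3.1.** Suppose that $S\cap J=\emptyset$ and that

(a) $|G^S_{ij}-W_{ij}|\le\omega^4$ for all distinct $i,j\in J$;

(b) $|z^S_o|\le\omega^2$, and $|z^S_j-q_j|\le1/4$ for all $j\in[n]\setminus\{o\}$;

(c) $\sum_{k\in J}|G^S_{jk}|\le1/10$ for all $j\in[n]$.

Then there is a set $S^*$ not containing $o$ such that $-3\eta\le z^{S^*}_o\le-\eta$ and $z^{S^*}_j\ge1/2$ for all $j\ne o$.

**Proof.** Let $T$ be any subset of $J\setminus\{o\}$, and let $\mu=\|D_Tz^{S\cup T}\|_\infty$. By (2.3), (b) and (c), we have $\mu\le9/4+\mu/10$, so $\mu\le5/2$. Applying (2.3) again gives

$$1/2\le z_j^{S\cup T}\le5/2\qquad\text{for all }j\ne o.\tag{3.6}$$

It remains to control $z_o$.

First pivot on the set $T$ given by Lemma 3.2. For $k\in T$ we have $|G^S_{ok}|\le2\omega^2$. Hence (2.3) yields $|z_o|\le\omega^2+5m\omega^2\le\omega$, and so $|z_o+2\eta|\le3y_0$.

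Next, for $h=0,\dots,H-1$ in turn, pivot on $(h,\sigma)$. Here $\sigma=-1$ if the current value of $z_o+2\eta$ is nonnegative, and $\sigma=1$ otherwise.

Let $\delta$ bound $|G_{ij}-W_{ij}|$ over the distinct labels of $L_1$ not yet pivoted on. Initially we may take $\delta=\eta^2$. At a pivot on $k\ne o$ we have $|G_{kj}|\le\delta$ and $|G_{ik}|\le\omega+\delta\le2\omega$ for such labels $i,j\ne k$. Each pivot therefore multiplies $\delta$ by at most $1+3\omega$, and $\delta\le2\eta^2$ throughout.

Since $y_h>\eta/3$, at step $h$ the entry $G_{o,(h,\sigma)}$ is within $0.01y_h$ of $\sigma y_h$. By (2.4) and (3.6), the step moves $z_o$ in the direction $\sigma$ by an amount between $0.4y_h$ and $2.7y_h$. Thus the bound $|z_o+2\eta|\le3y_h$ before the step implies $|z_o+2\eta|\le2.7y_h=3y_{h+1}$ after it. At the end, $|z_o+2\eta|\le3y_H\le\eta$. **Q.E.D.**

## 4 A Ball of Matrices Containing the Array

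Fix $\beta\in(0,10^{-4}]$. In this section $n$ is sufficiently large in terms of $\beta$, and the constants in $O(\cdot)$ depend only on $\beta$. We use (3.1) with

$$g=\left\lfloor\tfrac1{60}\log_2n\right\rfloor,\qquad N=2^{6g}.$$

Thus $\omega=m^{-16}$ and $N=m^{96}\le n^{0.1}$.

Partition $[n]$ into sets $X,Y,Z$ with $|X|=|Y|=N$. The labels will be placed in $X$. Pivots in $Y$ will produce condition (a) of Theorem 3.1, and pivots in $Z$ will then produce condition (b).

Identify each of $X$ and $Y$ with $\mathbb F_2^{6g}$, and write $\chi_i(k)=(-1)^{i\cdot k}$. Let $\pi$ be the linear map that sends $(a,b)$ to $(b,a+b)$ on each of $3g$ disjoint pairs of coordinates. Both $\pi$ and $k\mapsto k+\pi k$ are bijections. Define the columns of an $n\times n$ matrix $A$ indexed by $X\cup Y$ by

$$A_{ik}=\frac{\chi_i(k)}{\sqrt N},\qquad A_{kj}=\frac{\chi_j(\pi k)}{\sqrt N}\qquad(i,j\in X,\ k\in Y),\tag{4.1}$$

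with zeros elsewhere in these columns. The blocks $A_{XY}$ and $A_{YX}$ are orthogonal matrices.

**Lemma 4.1.** The columns of $A$ indexed by $Z$ can be chosen so that $\|A\|\le4$ and the following holds. If $\xi,\xi'$ are unit vectors with disjoint supports, each of size at most $\sqrt n$, then at least $n/20$ indices $k\in Z$ satisfy

$$\langle\xi,A_{\cdot k}\rangle\ge\frac1{2\sqrt n},\qquad\langle\xi',A_{\cdot k}\rangle\ge\frac1{2\sqrt n}.\tag{4.2}$$

**Proof.** Take the entries of these columns to be independent Gaussians with mean zero and variance $1/n$. Then $\|A_{\cdot Z}\|\le3$ with probability at least $1-e^{-n/2}$ [DaS01, Theorem II.13]. In that case $\|A\|\le4$.

We use the Vapnik–Chervonenkis inequality [DGL96, Theorem 12.5]. Suppose a class of events cuts out at most $\Pi$ subsets from any $n'$ points. For $n'$ independent, identically distributed samples, the probability that the frequency of some event in the class differs from its probability by more than $t$ is at most $8\Pi e^{-n't^2/32}$.

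Fix a set $U$ of $\lfloor2\sqrt n\rfloor$ coordinates, and consider all $\xi,\xi'$ as in the statement that are supported in $U$. The two inner products in (4.2) are independent, so (4.2) has probability at least $0.3^2=0.09$. The event is an intersection of two half-spaces of $\Re^U$, so we may take $\Pi=(n+1)^{2(|U|+1)}$.

Apply the inequality with $n'=|Z|\ge0.9n$ and $t=0.03$, and sum over the at most $n^{2\sqrt n}$ choices of $U$. With probability tending to one, all the frequencies are at least $0.06$. Finally, $0.06|Z|\ge n/20$. **Q.E.D.**

Fix such a matrix $A$. For the rest of the section, $q\in[1,2]^n$ is arbitrary and $B$ is any matrix with

$$\|B-\beta A\|\le\beta^2.\tag{4.3}$$

Then $\|B\|\le5\beta$, so (2.1) holds. By Lemma 2.1, for every $S$,

$$\|G^S\|\le6\beta,\qquad\|G^S-\beta A\|\le31\beta^2.\tag{4.4}$$

Let $\Omega$ be the set of ordered pairs of distinct labels. Given a placement of the labels in $X$, define

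$$v_k=(B_{ik}B_{kj})_{(i,j)\in\Omega}\in\Re^\Omega\qquad(k\in Y).$$

Put $\theta=m^5/\sqrt N$. Call $k\in Y$ *light* if $|B_{lk}|\le\theta$ and $|B_{kl}|\le\theta$ for all $l\in J$.

**Lemma 4.2.** The labels can be placed at distinct elements of $X$ so that

(i) $\|(B_{ij})_{(i,j)\in\Omega}\|\le\omega$;

(ii) $\sum_{k\in J}|B_{jk}|\le1/20$ for all $j\in[n]$;

(iii) $\sum_{k\text{ light}}\langle\xi,v_k\rangle_+\ge\beta^2/(5m)$ for every unit vector $\xi\in\Re^\Omega$.

**Proof.** Place the labels independently and uniformly in $X$. Two of them collide with probability at most $m^2/N$. We show that each of (i)–(iii) also holds with probability tending to one. We repeatedly use the fact that a uniformly chosen coordinate of a vector in $\Re^X$ of norm at most one has second moment at most $1/N$.

The squared norm in (i) has expectation at most $m^2/N=o(\omega^2)$. So (i) follows from Markov's inequality.

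For (ii), call an entry of $B$ large if its modulus exceeds $1/(50m)$. Each row and each column contains at most $(50m)^2$ large entries. The probability that the columns of some two labels have large entries in a common row is therefore at most $m^2(50m)^4/N$. If this does not happen, each sum in (ii) is at most $5\beta+1/50\le1/20$.

For (iii), define

$$u_k=(\chi_i(k)\chi_j(\pi k))_{(i,j)\in\Omega},\qquad\Lambda=\sum_{k\in Y}v_ku_k^T.$$

The entry of $\Lambda$ in row $(i,j)$ and column $(i',j')$ is $(B_{XY}DB_{YX})_{ij}$, where $D$ is diagonal with entries $\chi_{i'}(k)\chi_{j'}(\pi k)$. There are two cases.

*Case 1: the sets of labels $\{i,j\}$ and $\{i',j'\}$ differ.* One of $i,j$ is then placed independently of the other labels involved, so the entry has second moment at most $1/N$. The same bound holds for each coordinate $(B_{XY}B_{YX})_{ij}$ of $\sum_kv_k$. Since $m^8/N\to0$, with probability tending to one the entries of Case 1 have total Frobenius norm at most $m^{-2}$, and also $\|\sum_kv_k\|\le m^{-2}$.

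*Case 2: the two sets coincide.* By (4.3), the entry is within $3\beta^3$ of

$$\beta^2(A_{XY}DA_{YX})_{ij}=\frac{\beta^2}N\sum_{k\in Y}\chi_{i+i'}(k)\,\chi_{j+j'}(\pi k).$$

For $(i',j')=(i,j)$ this equals $\beta^2$. For $(i',j')=(j,i)$ the summand is $\chi_{i+j}(k+\pi k)$. In the absence of collisions this sums to zero, because $k\mapsto k+\pi k$ is a bijection. The entries of Case 2 thus form $\beta^2I$ plus a block diagonal matrix with $2\times2$ blocks and norm at most $6\beta^3$.

Combining the two cases, for every unit vector $\xi$ we get

$$\sum_{k\in Y}\langle\xi,v_k\rangle\left(m+\langle\xi,u_k\rangle\right)\ \ge\ -\frac1m+\beta^2-6\beta^3-\frac1{m^2}\ \ge\ \frac{\beta^2}2.$$

Since $\|u_k\|\le m$, the factors in parentheses lie in $[0,2m]$. Hence

$$\sum_{k\in Y}\langle\xi,v_k\rangle_+\ge\frac{\beta^2}{4m}.\tag{4.5}$$

It remains to remove the indices that are not light. For fixed $k\in Y$ and a fixed label $l$, the event $\mathcal E_{lk}=\{\max(|B_{lk}|,|B_{kl}|)>\theta\}$ has probability at most $2/(N\theta^2)=2m^{-10}$. For $(i,j)\in\Omega$, at least one of $i,j$ differs from $l$. Independence and the Cauchy–Schwarz inequality give

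$$\mathbb E\left[\,|B_{ik}B_{kj}|\,\mathbf 1_{\mathcal E_{lk}}\right]\le\frac{\sqrt2\,m^{-5}}N.$$

Summing over $k$, $l$ and $(i,j)$ shows that $\sum_{k\text{ not light}}\|v_k\|$ has expectation at most $2m^{-2}$. With probability tending to one it is at most $m^{-3/2}$. Together with (4.5), this proves (iii). **Q.E.D.**

Fix a placement as in Lemma 4.2.

**Lemma 4.3.** There is a set $S_1\subseteq Y$ such that $|G^{S_1}_{ij}-W_{ij}|\le\omega^4/2$ for all $(i,j)\in\Omega$, and $\|B_{S_1J}\|_F=O(m^{-2})$.

**Proof.** Starting from $S=\emptyset$, we pivot on light indices and apply Lemma 2.4 with

$$e=(G_{ij}-W_{ij})_{(i,j)\in\Omega},\qquad p=\frac{\beta^2}{10mN},\qquad b=5m\theta^2.$$

By (3.4) and Lemma 4.2(i), we have $\|e_0\|\le5\omega$. So at all times $|S|\le10\omega/p=O(m^{-15}N)$. The indices in $S$ are light, whence

$$\|B_{JS}\|_F,\ \|B_{SJ}\|_F\ \le\ \theta\sqrt{m|S|}=O(m^{-2}).\tag{4.6}$$

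When the process stops, $\|e\|\le b^2/p=O(m^{-73})$, which is at most $\omega^4/2$. It therefore suffices to show that a suitable pivot is always available.

By (2.2), the bound (4.6) also holds for the Frobenius norms of $(G-B)_{J\cdot}$ and $(G-B)_{\cdot J}$. Call a light index $k\notin S$ *admissible* if

$$\|(G-B)_{Jk}\|\le\theta\qquad\text{and}\qquad\|(G-B)_{kJ}\|\le\theta.$$

At most $(2m+1)|S|$ light indices are not admissible. Each has $\|v_k\|\le m\theta^2$, so together they contribute $O(m^{-3})$ to the sum in Lemma 4.2(iii).

Put $v'_k=(G_{ik}G_{kj})_{(i,j)\in\Omega}$. By the Cauchy–Schwarz inequality,

$$\sum_{k\in Y}\|v'_k-v_k\|\le\|(G-B)_{J\cdot}\|_F\|G_{\cdot J}\|_F+\|B_{J\cdot}\|_F\|(G-B)_{\cdot J}\|_F=O(m^{-3/2}).$$

With $\xi=-e/\|e\|$, it follows that

$$\sum_{k\text{ admissible}}\langle\xi,v'_k\rangle_+\ \ge\ \frac{\beta^2}{5m}-O(m^{-3/2})\ \ge\ \frac{\beta^2}{8m}.$$

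Some admissible $k$ thus has $\langle\xi,v'_k\rangle\ge\beta^2/(8mN)$. It also has $\|v'_k\|\le4m\theta^2$. A pivot on $k$ adds $\rho v'_k$ to $e$, and this meets the requirements of Lemma 2.4. **Q.E.D.**

These pivots took no account of $z$, which may now have negative components. The next lemma repairs $z$ while barely changing $G_{JJ}$. The components that are already acceptable are protected by the hyperbolic cosine potential of Spencer [Spe77].

**Lemma 4.4.** There is a set $S_2\subseteq Z$ such that $S=S_1\cup S_2$ satisfies conditions (a)–(c) of Theorem 3.1.

**Proof.** We have $\|z^{S_1}-q\|=\|Bx^{S_1}\|\le\sqrt N$. Hence the set

$$V=\{o\}\cup\{j\mid|z_j^{S_1}-q_j|>1/8\}$$

has at most $64N+1\le\sqrt n$ elements. Define a target vector by

$$z^*_o=0,\qquad z^*_j=q_j\quad(j\in V\setminus\{o\}),\qquad z_j^*=z_j^{S_1}\quad(j\notin V).$$

With $\lambda=10\ln n$, put

$$e=(z-z^*)_V,\qquad\Phi=\sum_{j\notin V}\cosh\lambda(z_j-z_j^*).$$

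Initially $\|e\|\le\sqrt N+2$ and $\Phi\le n$.

We pivot on indices in $Z$ and apply Lemma 2.4 with

$$p=\frac{\beta}{8\sqrt n},\qquad b=3\sqrt{\frac{200|V|}n}.$$

There will be $O(\sqrt{Nn})\le n^{0.6}$ steps. Each will multiply $\Phi$ by at most $1+n^{-0.7}$. Thus $\Phi\le2n$ throughout, and

$$|z_j-z^*_j|\le\frac{\ln(4n)}\lambda\le\frac18,\qquad|z_j-q_j|\le\frac14\qquad(j\notin V).\tag{4.7}$$

*Choice of the next pivot.* Let $\xi=-e/\|e\|$, extended by zeros. Let $\varphi$ be the gradient of $\Phi$ with respect to $z$. It vanishes on $V$ and satisfies $\|\varphi\|_1\le\lambda\Phi$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ retains the $\lfloor\sqrt n\rfloor$ components of largest modulus. Then

$$\|\varphi''\|^2\le\|\varphi''\|_\infty\|\varphi\|_1\le\lambda^2\Phi^2/\sqrt n.$$

Let $\xi'=-\varphi'/\|\varphi'\|$. If $\varphi'=0$, take instead any coordinate vector supported off $V$.

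At least $n/20$ indices $k\in Z$ satisfy (4.2). By (4.4), the inequality $|\langle\xi,(G-\beta A)_{\cdot k}\rangle|>\beta/(4\sqrt n)$ holds for at most $16\cdot31^2\beta^2n\le n/1000$ indices. The same is true for $\xi'$. So at least $n/25$ indices $k\in Z\setminus V$ not yet pivoted on satisfy

$$\langle\xi,G_{\cdot k}\rangle\ge\frac\beta{4\sqrt n},\qquad\langle\varphi',G_{\cdot k}\rangle\le0.\tag{4.8}$$

Consider also the four inequalities

$$\begin{aligned}
\|G_{Vk}\|^2&\le\frac{200}n\,|V|,\\
\|G_{Jk}\|^2+\|G_{kJ}\|^2+\|B_{kJ}\|^2&\le\frac{200}n\,m,\\
\langle\varphi'',G_{\cdot k}\rangle^2&\le\frac{200}n\,\frac{\lambda^2\Phi^2}{\sqrt n},\\
\sum_{j\notin V}G_{jk}^2\cosh\lambda(z_j-z_j^*)&\le\frac{200}n\,\Phi.
\end{aligned}\tag{4.9}$$

In each line, the sum of the left side over all $k$ is at most the factor multiplying $200/n$. Each line therefore fails for at most $n/200$ indices. We can thus choose a new pivot $k\in Z\setminus V$ satisfying both (4.8) and (4.9).

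*Effect of the pivot.* The vector $z$ changes by $d=\rho z_kG_{\cdot k}$, where $1/2\le\rho z_k\le3$ by (4.7). Hence $\langle\xi,d\rangle\ge p$ and $\|d_V\|\le b$, as Lemma 2.4 requires.

By (4.4), we have $|d_j|\le18\beta$, so $\exp(\lambda|d_j|)\le n^{0.02}$. Taylor's formula gives

$$\cosh(a+t)\le\cosh a+t\sinh a+t^2\exp(|t|)\cosh a.$$

By (4.8) and (4.9), the increase in $\Phi$ is therefore at most

$$3\sqrt{200}\,\lambda\Phi\,n^{-3/4}+1800\,\lambda^2\Phi\,n^{-0.98}\ \le\ n^{-0.7}\Phi,$$

as promised.

*Conclusion.* When the process stops, $\|e\|\le b^2/p=O(N/\sqrt n)\le\omega^2$. Together with (4.7), this gives (b).

By (2.4) and (4.9), each step changes each entry of $G_{JJ}$ by at most $200m/n$. The total change is at most $200mn^{-0.4}\le\omega^4/2$. With Lemma 4.3, this gives (a).

Finally, Lemma 4.3 and (4.9) give

$$\|B_{SJ}\|_F^2\le O(m^{-4})+200mn^{-0.4}=O(m^{-4}).$$

By (2.2) and Lemma 4.2(ii), for every $j$,

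$$\sum_{k\in J}|G^S_{jk}|\le\frac1{20}+\sqrt m\,\|B_{SJ}\|_F\le\frac1{10}.$$

This is (c). **Q.E.D.**

## 5 Lower Bounds for the Global Constants

We can now state and prove the main result.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Put

$$\varepsilon_n=\exp\left(-\frac{c\,\ln^3n}{(\ln\ln n)^2}\right).$$

For every $\beta\in(0,10^{-4}]$ and all $n\ge n_0(\beta)$, there is an $n\times n$ matrix $Q_0$ with $\|Q_0+I\|\le4\beta$ such that the following hold whenever $\|Q-Q_0\|\le\beta^2$ and $q\in[1,2]^n$.

(a) The set $P$ is nonempty, and all principal submatrices of $Q$ have singular values in $[19/20,21/20]$. Moreover, $dist(x,P)\le\frac{20}{19}r(x)$ whenever $r(x)$ is sufficiently small.

(b) There is a point $\bar x\ge0$ with $\|\bar x\|\le3\sqrt n$ such that $\bar x_iF_i(\bar x)=0$ for all $i$, exactly one component of $F(\bar x)$ is negative, and

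$$dist(\bar x,P)\ge\tfrac25,\qquad r(\bar x)\le\tfrac25\,\varepsilon_n.$$

In particular, $\tau(Q,q)\ge1/\varepsilon_n$.

**Proof.** Let $Q_0=\beta A-I$, with $A$ as in Lemma 4.1. Then $B=Q+I$ satisfies (4.3) and hence (2.1). Part (a) follows from (2.1) and Lemma 2.2.

The set $S$ of Lemma 4.4 lies in $Y\cup Z$, so it is disjoint from $J\subseteq X$. Theorem 3.1 therefore provides a set $S^*$. By Lemma 2.3, the point $\bar x=x^{S^*}$ has the properties listed in (b), with $r(\bar x)\le3\eta$. By (3.1),

$$\log_2(1/\eta)=gK^2/30,$$

and this is at least a positive absolute constant times $\ln^3n/(\ln\ln n)^2$ for large $n$. **Q.E.D.**

The same point restricts the other error bounds of [LMRS94], including the local bound and the bound with the extra factor $\max\{1,\|x\|\}$.

**Corollary 5.1.** Let $(Q,q)$ be as in Theorem 5.1, and let $\alpha>1$.

(a) If $dist(x,P)\le\kappa r(x)$ for all $x$ with $r(x)\le\delta$, then $\max\{\kappa,1/\delta\}\ge1/\varepsilon_n$.

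(b) If $dist(x,P)\le\mu M(x,\alpha)^{1/2}$ for all $x\ge0$, then $\mu\sqrt{\alpha^2-1}\ge1/\varepsilon_n$.

(c) If $dist(x,P)\le\mu\max\{1,\|x\|\}M(x,\alpha)^{1/2}$ for all $x\ge0$, then $\mu\sqrt{\alpha^2-1}\ge1/(3\sqrt n\,\varepsilon_n)$.

**Proof.** Only the index $o$ contributes to $M(\bar x,\alpha)$. There $\bar x_o=0$ and $F_o(\bar x)=-r(\bar x)$, so $M(\bar x,\alpha)=(\alpha^2-1)r^2(\bar x)$. Parts (b) and (c) follow by substituting $\bar x$. In (a), either $\delta<r(\bar x)$ or the assumed bound applies at $\bar x$. **Q.E.D.**

The restricted implicit Lagrangian of [LMRS94] equals $\alpha^2r^2(\bar x)$ at $\bar x$, so it is limited in the same way. The point $\bar x$ also solves the LCP exactly once $q_o$ is increased by $r(\bar x)$. Thus, for every problem covered by Theorem 5.1, a superpolynomially small change in one component of $q$ creates a solution at distance at least $2/5$ from all the original ones.

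## 6 Comparison with Upper Bounds

The sign of the identity in (2.1) is essential. If $Q=I+B$ with $\|B\|\le1/20$, then

$$\min\{x,F(x)\}=x-(-Bx-q)_+.$$

The last term is a contraction with constant $1/20$, so $\tau(Q,q)\le20/19$ for every $q$. At $Q=-I$ itself, $r(x)=dist(x,P)$ for every $q\ge0$. Since $\beta$ may be arbitrarily small, Theorem 5.1 places balls of bad matrices within any fixed distance of $-I$, once $n$ is large.

On the other hand, a lower bound valid for all $q\in[1,2]^n$ cannot be more than singly exponential.

**Theorem 6.1.** If $\|Q+I\|\le1/20$, then $\tau(Q,q)\le100\,n^{3/2}2^n$ for all $q$ in a subset of $[1,2]^n$ of volume at least $1/2$.

**Proof.** Put $\gamma=1/(8n2^n)$. Each $z^S_j$ is an affine function of $q_j$ with slope at least $1/2$. So $|z^S_j|<\gamma$ on a set of volume at most $4\gamma$. Outside a set of volume at most $1/2$, we therefore have $|z_j^S|\ge\gamma$ for all $S$ and $j$.

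Fix such a $q$. Given $x$, take $S$ from Lemma 2.2. If $x^S\in P$, there is nothing more to prove. Otherwise $4r(x)\ge r(x^S)\ge\gamma$. Since $0\in P$,

$$dist(x,P)\le\|x-x^S\|+\|x^S\|\le2r(x)+3\sqrt n\le\left(2+\frac{12\sqrt n}\gamma\right)r(x).$$

The last factor is at most $100\,n^{3/2}2^n$. **Q.E.D.**

## 7 Concluding Remarks

The global error bound for nondegenerate matrices has no version with a polynomial constant, even if all principal submatrices are well conditioned and the data may first be moved by a small fixed amount in the most favorable direction.

The exact order of growth is not settled here. For the balls of Theorem 5.1, the least value of $\tau(Q,q)$ over the ball and over $q\in[1,2]^n$ lies between $\exp(c\ln^3n/(\ln\ln n)^2)$ and $100\,n^{3/2}2^n$. We do not know whether some ball of fixed radius forces an exponential constant. The result is asymptotic, and no attempt was made to optimize its numerical constants. The construction also uses a nonsymmetric center with a randomly chosen block, so an explicit center and a symmetric center remain to be found.
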